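# The Price of the Nonparanormal SKEPTIC

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparanormal SKEPTIC reduces the data to a matrix of Spearman or Kendall correlations before estimating a graph. We determine how much this reduction loses. Consider $d$-dimensional latent correlation matrices with eigenvalues in $[1/4,\Lambda]$ and at most $s$ nonzero entries in each row of the inverse, and let $K=\min(s,\Lambda)$. For $n$ observations and large $d$ with $K^2\le d\le n^{1/25}$, we prove that the minimax rate over *all* functions of either one of the two matrices is $K\sqrt{n^{-1}\log d}$. This holds both for entrywise estimation of the precision matrix and for the edge strength needed to recover the graph. The ranks themselves allow the rate $\sqrt{n^{-1}\log d}$. In this range the SKEPTIC therefore costs a factor of order $K^2$ in sample size, however it is post-processed, even for Gaussian data. A similar lower bound holds in high dimensions, for $K\le\min(\sqrt d,n^{1/25})$, if entries below the noise level are discarded.

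## 1. Introduction

The nonparanormal (Liu et al., 2009) models a random vector as a Gaussian vector observed through unknown increasing transformations of its coordinates. Its conditional independence graph is the support of the latent precision matrix $\Omega=\Sigma^{-1}$. Liu et al. (2012) estimate $\Sigma$ by a sine transform $\widehat S$ of Spearman's rho or Kendall's tau and pass $\widehat S$ to a Gaussian graph estimator; see also Xue & Zou (2012). They call this method the SKEPTIC. They show that the entries of $\widehat S$ have error $O(\omega)$, where
$$\omega=\sqrt{n^{-1}\log d},$$
and conclude that it inherits the rates and the minimax optimality of the Gaussian procedures.

Suppose that $\Omega$ has bounded spectral norm and $s$ nonzero entries per row. With the CLIME estimator (Cai et al., 2011), their argument gives entrywise error $O(s\omega)$ for $\Omega$. Later work studies $\widehat S$ in finer norms (Mitra & Zhang, 2014; Wegkamp & Zhao, 2016). Barber & Kolar (2018) use Kendall's tau to estimate an entry of $\Omega$ at a rate free of $s$, assuming a bounded condition number. Zhao (2026) shows, with no such assumption, that the normal-score matrix is very close to the sample correlation matrix of the latent data. The assumption matters in practice, because one common factor, as in stock returns, produces a large eigenvalue.

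These results are upper bounds. In fixed dimension the inefficiency of rho and tau is classical, and efficient rank estimators are known (Klaassen & Wellner, 1997; Segers et al., 2014). This leaves open whether the dependence on sparsity or conditioning comes from the analysis, from the second-stage algorithm, or from $\widehat S$ itself. Ordinary minimax bounds cannot decide, since they also apply to estimators that see all the data.

In this paper we show that it comes from $\widehat S$ itself. Let the eigenvalues of $\Sigma$ lie in $[1/4,\Lambda]$ and put $K=\min(s,\Lambda)$. For large $d$ with $K^2\le d\le n^{1/25}$, the minimax rates for entrywise error and for recoverable edge strength are as follows.

| Available to the estimator | Rate |
|---|---|
| The data, or only their ranks | $\omega$ |
| Only the Spearman matrix, or only the Kendall matrix | $K\omega$ |

When $\Lambda\ge s$, the original SKEPTIC with CLIME is thus rate optimal among all uses of $\widehat S$, and a factor $s$ worse than what the ranks allow. In higher dimensions we prove the lower bound for estimators that ignore the entries of $\widehat S$ between independent groups of variables. For Spearman's rho we show that some restriction of this kind is necessary.

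The lower bound assumes no continuity or regularity of the estimator. A central limit theorem is therefore not enough, because the last digits of $\widehat S$ might encode what its Gaussian limit has lost. Our main technical step is an entropy argument that rules this out.

## 2. Background

We write $\|A\|_2$ for the spectral norm, $\|A\|_{\max}=\max_{j,k}|A_{jk}|$, and $\circ$ for the entrywise product. Total variation distance is denoted by $\mathrm{TV}$ and quadratic Wasserstein distance by $\mathcal W_2$. The constants $c,C$ are positive and absolute, and "large" means larger than an absolute constant. Vectors in $\mathbb R^D$, $D=\binom d2$, are indexed by pairs $\{j,k\}$, with standard basis $e_{jk}$. We put $\psi=\Phi-1/2$, where $\Phi$ is the standard normal distribution function.

### 2.1. The Nonparanormal

Let $Z$ be an $n\times d$ matrix with independent rows $Z_i\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix. We observe each column after an unknown strictly increasing transformation. The rank $r_{ij}$ of $Z_{ij}$ in column $j$ is unaffected, so we may take the data to be Gaussian. The edge set is $E=\{\{j,k\}:j\ne k,\ \Omega_{jk}\ne0\}$.

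For $2\le s\le d$ and $\Lambda\ge2$, let $\mathcal C$ be the class of correlation matrices with eigenvalues in $[1/4,\Lambda]$ whose inverses have at most $s$ nonzero entries per row. Let $\mathcal C_\kappa$ be the subclass in which $|\Omega_{jk}|\ge\kappa$ on every edge. Throughout, $K=\min(s,\Lambda)$.

Whenever $\lambda_{\min}(\Sigma)\ge1/4$, we write, as in Barber & Kolar (2018),
$$Z=Y+G/2, \tag{2.1}$$
where $Y$ has independent $N(0,\Sigma-I/4)$ rows and $G$ is an independent standard Gaussian matrix. Given $Y$, all entries of $Z$ are independent.

### 2.2. The Rank-Based Correlation Matrices

Let $\widehat\mu\in\mathbb R^D$ be the vector of sample Spearman correlations $\widehat\rho_{jk}$, or of sample Kendall correlations $\widehat\tau_{jk}$. Put $g(x)=2\sin(\pi x/6)$ in the first case and $g(x)=\sin(\pi x/2)$ in the second. The population vector $\mu=\mu(\Sigma)$ satisfies $g(\mu_{jk})=\Sigma_{jk}$. The SKEPTIC matrix has unit diagonal and entries $\widehat S_{jk}=g(\widehat\mu_{jk})$. Statements about $\widehat S$ apply to each choice separately.

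Let $\widehat S^{\rm ns}$ be the sample correlation matrix of the normal scores $\Phi^{-1}(r_{ij}/(n+1))$. There is an absolute constant $C_1$ such that, for $A=\widehat S$ or $A=\widehat S^{\rm ns}$,
$$\|A-\Sigma\|_{\max}\le C_1\omega\quad\text{with probability at least }1-C/d \tag{2.2}$$
(Liu et al., 2012; Zhao, 2026, Corollary 2.8).

### 2.3. Linearization

Kendall's tau is a U-statistic with kernel $\operatorname{sgn}(z_j-z_j')\operatorname{sgn}(z_k-z_k')$. Spearman's rho is within $C/n$ of the U-statistic with kernel $3\operatorname{sgn}(z_j-z_j')\operatorname{sgn}(z_k-z_k'')$. The decomposition of Hoeffding (1948) gives
$$\widehat\mu=\mu+\frac1n\sum_{i=1}^nh(Z_i)+R,\qquad \mathbb ER_{jk}^2\le C/n^2. \tag{2.3}$$
With $Z'\sim N(0,\Sigma)$, the centered function $h=h^\Sigma$ is, for rho and tau respectively,
$$h_{jk}(z)=12\psi(z_j)\psi(z_k)+12\,\mathbb E\big[I(Z_j'>z_j)\psi(Z_k')+I(Z_k'>z_k)\psi(Z_j')\big]-3\mu_{jk},$$
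$$h_{jk}(z)=2\,\mathbb E\big[\operatorname{sgn}(z_j-Z_j')\operatorname{sgn}(z_k-Z_k')\big]-2\mu_{jk}.$$
Let $V(\Sigma)$ be the covariance matrix of $h(Z_1)$. In both cases,
$$g'(0)\,h_{jk}(z)=4\pi\,\psi(z_j)\psi(z_k)\qquad\text{if }\Sigma_{jk}=0. \tag{2.4}$$

On matrices with $\lambda_{\min}\ge1/4$ we have $|\Sigma_{jk}|\le3/4$ for $j\ne k$, so $h_{jk}$ is bounded and Lipschitz in $(z_j,z_k,\Sigma_{jk})$. The matrix square root is also Lipschitz on this set. Hence, for two such matrices and $\xi\sim N(0,I_d)$,
$$\Big(\mathbb E\big\|h^{\Sigma_1}(\Sigma_1^{1/2}\xi)-h^{\Sigma_0}(\Sigma_0^{1/2}\xi)\big\|_2^2\Big)^{1/2}\le Cd\,\|\Sigma_1-\Sigma_0\|_2. \tag{2.5}$$

## 3. Hard Models and a Matching Estimator

### 3.1. Main Idea

If $u$ and $v$ are two columns of $\Omega$, the first-order error in the corresponding entry of $\widehat S^{-1}$ is $-u^T(\widehat S-\Sigma)v$. Suppose that $u$ and $v$ are supported on independent groups of variables, each with a common factor. For the Pearson matrix, an observation $z$ contributes $(u^Tz)(v^Tz)$. This has bounded variance, because $u$ and $v$ cancel the factors.

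By (2.4), the contribution to the SKEPTIC is instead proportional to $(u^T\psi(z))(v^T\psi(z))$. The linear effect of each factor still cancels, but its cubic effect accumulates over the group. We hide an edge in the resulting noise.

### 3.2. A Block with a Hidden Edge

**Lemma 3.1.** *Let $n$ be large, $2\le p\le n^{1/25}$ with $p\equiv2\pmod4$, and $0<\varepsilon\le\sqrt{n^{-1}\log n}$. There are $p\times p$ correlation matrices $B_0,B_1$ with $\lambda_{\min}\ge1/4$ and a vector $w$ such that, with $V=V(B_0)$,*
$$\mu(B_1)-\mu(B_0)=\varepsilon\,\frac{Vw}{\sqrt{w^TVw}}. \tag{3.1}$$
*The entry $\{1,2\}$ of $B_0^{-1}$ is zero. All other off-diagonal entries of $B_0^{-1}$, and all those of $B_1^{-1}$, have absolute value at least $cp\varepsilon$.*

*Proof.* For a correlation matrix $B$ with inverse $\Theta$, the gradient of $\Theta_{12}$ with respect to $\mu(B)$ is
$$w_{jk}(B)=-g'(\mu_{jk})(\Theta_{1j}\Theta_{2k}+\Theta_{1k}\Theta_{2j}).$$
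Put $\sigma(B)^2=w^TV(B)w=\mathbb E\langle w,h\rangle^2$. On matrices with $\lambda_{\min}\ge1/4$, we have $\|w\|_2\le C$, $\|w(B)-w(B')\|_2\le C\|B-B'\|_2$ and $\|h\|_2\le Cp$. So (2.5) gives
$$|\sigma(B)-\sigma(B')|\le Cp\,\|B-B'\|_2. \tag{3.2}$$
We first find $B_0$ with $\sigma(B_0)\ge cp$. For $p=2$, take $B_0=I$ and go to Step 3. Otherwise write $p=4m+2$.

*Step 1: a factor model.* Let $U,\xi_0,\dots,\xi_{2m}$ be independent standard normals. Define
$$X_l=\beta_lU+\sqrt{1-\beta_l^2}\;\xi_l\quad(1\le l\le2m),\qquad X_0=\sum_{l=1}^{2m}a_lX_l+\gamma\xi_0,$$
where $(\beta_l,a_l)=(\frac14,\frac2{5\sqrt m})$ for $l\le m$ and $(\beta_l,a_l)=(\frac12,-\frac1{5\sqrt m})$ for $l>m$. Then
$$\sum a_l\beta_l=0,\qquad\sum a_l^2=\tfrac15,\qquad\sum a_l\beta_l^3=-\tfrac3{160}\sqrt m.$$
Thus $X_0$ is independent of $U$, and it has unit variance for some $\gamma^2\in[4/5,1]$. The precision matrix of $X$ is that of $(X_1,\dots,X_{2m})$, padded with zeros, plus $\gamma^{-2}(1,-a)(1,-a)^T$. Its norm is at most $4/3+3/2<3$, and its column for $X_0$ is $u=\gamma^{-2}(1,-a)$.

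Let $\zeta=\sum_{l=0}^{2m}u_l\psi(X_l)$. Gaussian integration by parts gives, for $l\ge1$,
$$\mathbb E[\psi(X_l)(U^3-3U)]=\beta_l^3\,\mathbb E\psi'''(X_l)=-\beta_l^3/(4\sqrt\pi).$$
Hence $|\mathbb E\,\zeta(U^3-3U)|\ge c\sqrt m$, and $\mathbb E\zeta^2\ge cm$.

Let $B^\circ$ be the correlation matrix of two independent copies of $X$, with the two copies of $X_0$ labeled 1 and 2. By (2.4), $\langle w,h\rangle=-4\pi\zeta\zeta'$ with $\zeta'$ an independent copy of $\zeta$. Therefore $\sigma(B^\circ)\ge cp$.

*Step 2: filling in the other edges.* Move each off-diagonal entry of $(B^\circ)^{-1}$, except $\{1,2\}$, away from zero by $n^{-1/4}$, keeping the matrix symmetric. Invert the result and rescale it to unit diagonal to obtain $B_0$. The perturbation has norm at most $pn^{-1/4}$, and $\|B^\circ\|_2\le p$. So the scale factors are $1+O(p^3n^{-1/4})$, and $\|B_0-B^\circ\|_2\le Cp^4n^{-1/4}$.

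Since $p^5n^{-1/4}\le n^{-1/20}$, we get $\lambda_{\min}(B_0)\ge1/3$, and $\sigma(B_0)\ge cp$ by (3.2). The entry $\{1,2\}$ of $B_0^{-1}$ is zero, and the others are at least $n^{-1/4}/2$ in absolute value.

*Step 3: the hidden edge.* Define $B_1$ by (3.1) with $w=w(B_0)$. By Cauchy–Schwarz, each entry changes by at most $C\varepsilon$. Thus $\|B_1-B_0\|_2\le Cp\varepsilon=o(n^{-1/4})$, which gives $\lambda_{\min}(B_1)\ge1/4$ and $\|B_1^{-1}-B_0^{-1}\|_2\le Cp\varepsilon$. A Taylor expansion yields
$$(B_1^{-1})_{12}=\varepsilon\,\sigma(B_0)+O(p^2\varepsilon^2)\ge cp\varepsilon.$$
The other entries remain at least $n^{-1/4}/4\ge p\varepsilon$ in absolute value. □

### 3.3. The De-biased CLIME Estimator

For the upper bounds we combine CLIME with the de-biasing step of Janková & van de Geer (2015). Let $M=4\sqrt s$, which bounds the $\ell_1$ norm of each column of $\Omega$ on $\mathcal C$. Given an estimate $A$ of $\Sigma$, let $\widehat\Theta$ have columns
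$$\widehat\theta_j\in\arg\min\{\|\theta\|_1:\|A\theta-e_j\|_\infty\le C_1M\omega\},$$
and set
$$\widetilde\Omega(A)=\widehat\Theta+\widehat\Theta^T-\widehat\Theta^TA\widehat\Theta. \tag{3.3}$$

## 4. Theoretical Properties

We first show that small shifts barely change the law of $\widehat\mu$. This reduces testing from $\widehat S$ to testing a Gaussian mean, and the lower bounds follow.

### 4.1. Smoothness Properties of the Estimated Correlation Matrices

For a random integer vector $T$, define its *shift function*
$$q(v)=\mathrm{TV}(T,\,T+v).$$
It is symmetric and subadditive in $v$, and it cannot increase when an independent vector is added to $T$. Write $q_{\mathcal F}$ for the shift function of $T$ given a $\sigma$-field $\mathcal F$. By convexity, $q_{\mathcal F}(v)\le\mathbb E[q_{\mathcal G}(v)\mid\mathcal F]$ whenever $\mathcal F\subset\mathcal G$.

Shift bounds are a standard route from weak to total variation approximation (Röllin & Ross, 2015). We obtain ours from the following lemma, which adapts the entropy method for random walks (Kaimanovich & Vershik, 1983; Benjamini et al., 2015).

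**Lemma 4.1.** *Let $A_1,\dots,A_N$ be independent integer vectors whose sum takes at most $e^H$ values. Let $q_a$ be the shift function of $\sum_{b\ne a}A_b$, and let $A_a'$ be an independent copy of $A_a$. Then*
$$\sum_a\big(\mathbb E\,q_a(A_a-A_a')\big)^2\le2H.$$

*Proof.* Let $S$ be the sum. By independence, the mutual informations satisfy $\sum_aI(A_a;S)\le H$. The laws of $S$ given $A_a=x$ and given $A_a=x'$ are at distance $q_a(x-x')$. Comparing each with the law of $S$ and using Pinsker's inequality gives $\mathbb Eq_a(A_a-A_a')\le\sqrt{2I(A_a;S)}$. □

Resampling part of column $j$ changes all the statistics $\{j,l\}$ at once. To isolate one coordinate, we do it for two versions of column $k$ and subtract.

Spearman's rho is an affine function of $T_{jk}=\sum_ir_{ij}r_{ik}$. In this case put $\mathcal L=\mathbb Z^D$.

**Theorem 4.1.** *If $\lambda_{\min}(\Sigma)\ge1/4$ and $n$ is large, then for Spearman's $T$ and every $v\in\mathcal L$,*
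$$q(v)\le C\sqrt{\frac{d\log n}n}\,\Big(d^2+\frac{\|v\|_1}{n^2}\Big).$$

*Proof.* Every positive integer $u$ is a sum of at most $2+Cu/n^2$ products $\alpha\beta$ of integers in $[1,n/100]$. By subadditivity, it suffices to prove $q(\alpha\beta e_{jk})\le C\sqrt{n^{-1}d\log n}$ for such a product.

*Step 1: many triples.* Cut $\{1,\dots,n\}$ into consecutive runs of length $2\alpha$, and in each complete run match each $r$ in the first half with $r+\alpha$. Applied to the ranks in column $j$, this groups all but $n/50$ rows into *$j$-pairs*. Define *$k$-pairs* in the same way from $\beta$ and column $k$. Call a pair *tame* if its two entries of $Z$ and of $Y$, in its own column, lie in $[-4,4]$. Except with probability $e^{-cn}$, at most $3n/100$ rows belong to a pair that is not tame.

Few $j$-pairs are also $k$-pairs. To see this, condition on $Y$ and column $j$. If column $k$ had law $N(0,I/4)$, its ranks would be uniform, and the probability of at least $n/8$ coincidences would be at most $2^n(n/2)^{-n/8}$. The likelihood ratio of its true law $N(Y_{\cdot k},I/4)$ has second moment $\exp(4\|Y_{\cdot k}\|_2^2)$, which is at most $e^{4n}$ except with probability $e^{-cn}$. By Cauchy–Schwarz, the true probability is at most $Ce^{-cn}$.

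Call the union of a tame $j$-pair and a tame $k$-pair with exactly one common row a *triple*. Except with probability $Ce^{-cn}$, there are at least $n/2$ triples. Each row lies in at most three of them, so we can select $n/14$ or more disjoint triples by a fixed rule.

*Step 2: switching.* Let $\mathcal F$ record $Y$, the selected triples, and all of $Z$ except the orientations of the two pairs that form each selected triple. The orientation of a pair specifies which of its rows holds the larger of its two values. Reversing an orientation changes neither the pairs nor their tameness. So by (2.1), given $\mathcal F$, the orientations are independent and each outcome has probability at least $c$.

Let $\mathcal G$ also record the orientations of the $k$-pairs. Given $\mathcal G$, we have $T=\text{constant}+\sum_aA_a$ with independent terms, where $A_a$ is the contribution of the $j$-pair of triple $a$ to the coordinates $\{j,l\}$. Apply Lemma 4.1 given $\mathcal G$, with $H=3d\log n$. By Jensen's inequality, some triple satisfies
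$$\mathbb E[q_a(A_a-A_a')\mid\mathcal F]\le C\sqrt{n^{-1}d\log n}. \tag{4.1}$$

Name its $j$-pair $\{1,2\}$ and its $k$-pair $\{2,3\}$. Reversing the $j$-pair changes $A_a$ by $\pm\alpha\sum_{l\ne j}(r_{1l}-r_{2l})e_{jl}$. The two orientations of the $k$-pair give this vector two $\mathcal F$-measurable values $\pm\Delta$ and $\pm\Delta'$, with $\Delta-\Delta'=\alpha\beta e_{jk}$.

Because the triples are disjoint, $q_a$ does not depend on the orientations in triple $a$. Also $\mathbb E[q_a(v)\mid\mathcal F]\ge q_{\mathcal F}(v)$ for every $v$. The left side of (4.1) is therefore at least
$$c\,q_{\mathcal F}(\Delta)+c\,q_{\mathcal F}(\Delta')\ge c\,q_{\mathcal F}(\alpha\beta e_{jk}).$$
Taking expectations completes the proof. □

Kendall's tau is an affine function of the number $T_{jk}$ of discordant pairs. Here let $\mathcal L$ be the lattice generated by $2\mathbb Z^D$ and the vectors $\mathbf 1_j=\sum_{l\ne j}e_{jl}$. Then $T\in\mathcal L$, because $T_{jk}$ has the parity of the sum of the inversion numbers of columns $j$ and $k$. Switches of distant values now interact, so we resample runs of consecutive ranks instead.

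**Theorem 4.2.** *If $\lambda_{\min}(\Sigma)\ge1/4$ and $n$ is large, then for Kendall's $T$ and every $v\in\mathcal L$,*
$$q(v)\le C\eta\,\Big(d^2\log n+\frac{\|v\|_1}{n^{9/8}}\Big),\qquad\eta=n^{-1/8}\sqrt{d\log n}.$$

*Proof.* *Step 1: strips.* Fix $j$, and let $m$ be the largest integer with $2^m\le n^{3/4}/16$. For each $t=1,\dots,m$, choose $\lfloor n^{1/4}\rfloor$ runs of $2^t$ consecutive integers in $[n/4,3n/4]$, so that no two of all these runs overlap or are adjacent. A *strip* is the set of rows whose ranks in column $j$ lie in one run.

Let $\mathcal F$ record the strips, as unordered sets, and the values $Z_{ij}$ of all rows outside them. Given $\mathcal F$, the rows $(Y_i,Z_i)$ are independent. Those in strip $a$ have their original law conditioned on $Z_{ij}\in I_a$, where $I_a$ is the interval between the two neighboring recorded values. Except with probability $e^{-cn}$, every $I_a$ lies in $[-1,1]$. We work on this event.

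Let $\mathcal G$ also record $Y$ and all columns other than $j$. Given $\mathcal G$, we have $T=\text{constant}+\sum_aA_a$ with independent terms. Coordinate $\{j,l\}$ of $A_a$ counts the discordant pairs inside strip $a$, and its other coordinates vanish. Apply Lemma 4.1 given $\mathcal G$, with $H=2d\log n$.

The function $q_a$ depends only on $\mathcal F$ and the other strips, so it is independent of $\Delta_a=A_a-A_a'$ given $\mathcal F$. Again $\mathbb E[q_a(v)\mid\mathcal F]\ge q_{\mathcal F}(v)$. Hence, for every $t$, some strip of size $b=2^t$ satisfies
$$\mathbb E[q_{\mathcal F}(\Delta_a)\mid\mathcal F]\le C\eta. \tag{4.2}$$

*Step 2: isolating a coordinate.* Fix this strip and $k\ne j$. Let $x$ and $y$ be its entries in columns $j$ and $k$, and let $x',y'$ be independent copies given $(\mathcal F,Y)$. Then $\Delta_a=A_a(x,y)-A_a(x',y)$. Replacing $y$ by $y'$ gives a vector $\Delta_a'$ with the same conditional law, and $\Delta_a-\Delta_a'=We_{jk}$, where
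$$W=-\frac12\sum_{i<i'}\big[\operatorname{sgn}(x_i-x_{i'})-\operatorname{sgn}(x_i'-x_{i'}')\big]\big[\operatorname{sgn}(y_i-y_{i'})-\operatorname{sgn}(y_i'-y_{i'}')\big].$$
The integer $W$ is even, and (4.2) gives
$$\mathbb E[q_{\mathcal F}(We_{jk})\mid\mathcal F]\le C\eta. \tag{4.3}$$

*Step 3: the size of $W$.* All expectations in this step are conditional on $\mathcal F$. The variable $W$ is an unnormalized U-statistic of the $b$ independent and identically distributed elements $(Y_i,x_i,x_i',y_i,y_i')$. Its kernel $W_{12}$ is centered and bounded by 2.

Let $F_x$ and $F_y$ be the distribution functions of $x_1$ and $y_1$ given $Y$, and put $\phi=(F_x(x_1)-\frac12)(F_y(y_1)-\frac12)$. Since $\int_0^1\operatorname{sgn}(z-u)(z-\frac12)\,dz=u(1-u)$,
$$-2\,\mathbb E[W_{12}\phi\mid Y]=\mathbb E\big[F_x(x_2)(1-F_x(x_2))\mid Y\big]\;\mathbb E\big[F_y(y_2)(1-F_y(y_2))\mid Y\big]\ge0.$$
Suppose that $Y_{1j},Y_{2j},Y_{1k},Y_{2k}$ lie in $[-5,5]$. Then the densities of $x_1$ and $x_2$ on $I_a$ have bounded ratio, and $y_1,y_2$ are normal with bounded means and variance $1/4$. So both factors are at least $c$. This event has probability at least $3/4$ by Chebyshev's inequality, because given $Z_{ij}\in[-1,1]$ each entry of $Y_i$ has mean in $[-1,1]$ and variance at most 1.

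Thus $|\mathbb EW_{12}\phi|\ge c$. As $\phi$ is bounded and depends only on the first element, the first Hoeffding projection of the kernel has variance at least $c$. It follows that $\mathbb EW^2\ge cb(b-1)^2$. The bounded differences inequality gives $\mathbb EW^4\le Cb^6$. By the Paley–Zygmund and Markov inequalities,
$$\mathbb P\big(cb^{3/2}\le|W|\le Cb^{3/2}\big)\ge c. \tag{4.4}$$

*Step 4: combining the scales.* By (4.3) and (4.4), for each $t$ there is a positive even integer $u_t\asymp2^{3t/2}$ with $q_{\mathcal F}(u_te_{jk})\le C\eta$. Necessarily $u_1=2$. Divide an even integer $u\ge0$ successively by $u_m,\dots,u_1$, keeping the remainder each time. The first quotient is at most $Cu/n^{9/8}$, the others are at most $C$, and the last remainder is zero. Therefore
$$q_{\mathcal F}(ue_{jk})\le C\eta\,(\log n+u/n^{9/8}).$$

For the strip of size 2, the event $W\ne0$ forces $x$ and $x'$ to have opposite orders. Then every coordinate $\{j,l\}$ of $\Delta_a$ is $\pm1$. By (4.2) and (4.4), some such vector has $q_{\mathcal F}\le C\eta$. Adding at most $d$ vectors $2e_{jl}$ to it gives $q_{\mathcal F}(\mathbf 1_j)\le Cd\eta$.

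Taking expectations gives both bounds for $q$, for all $j$ and $k$. Finally, every $v\in\mathcal L$ is a sum of distinct vectors $\mathbf 1_j$ and an even vector with entries at most $|v_{jk}|+2$ in absolute value. □

These two theorems give a bound for arbitrary tests based on $\widehat S$.

**Theorem 4.3.** *Let $n$ be large, $d\le n^{1/25}$, $n\varepsilon^2\le\log n$ and $\delta=n^{-1/50}$. Let $\Sigma_0,\Sigma_1$ be correlation matrices with $\lambda_{\min}\ge1/4$ such that $\mu(\Sigma_1)-\mu(\Sigma_0)=\varepsilon Vw/\sqrt{w^TVw}$ for some $w$, where $V=V(\Sigma_0)$. Then every test $\varphi(\widehat S)\in[0,1]$ satisfies*
$$\mathbb E_1\varphi\le\delta+\sqrt{e^{n\varepsilon^2}(\mathbb E_0\varphi+\delta)}.$$

*Proof.* Let $\xi\sim N(0,I_D)$ be independent of the data. We first show that the law of $\widehat\mu$ can be reproduced from $\widehat\mu+n^{-7/8}\xi$.

Since $2\mathbb Z^D\subset\mathcal L$, there is a measurable rounding map $\Pi:\mathbb R^D\to\mathcal L$ with $\|\Pi(x)-x\|_\infty\le2$ and $\Pi(x+v)=\Pi(x)+v$ for $v\in\mathcal L$. The slope $a_n$ of $T$ as a function of $\widehat\mu$ has absolute value at most $n^3$ for rho and $n^2$ for tau. We have
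$$\Pi(T+a_nn^{-7/8}\xi)=T+\Pi(a_nn^{-7/8}\xi).$$
By Theorems 4.1 and 4.2, under either hypothesis the total variation distance between this vector and $T$ is at most
$$\mathbb E\,q\big(\Pi(a_nn^{-7/8}\xi)\big)\le Cd^{5/2}n^{-1/8}(\log n)^{3/2}. \tag{4.5}$$

Next we use Theorem 1.1 of Zhai (2018). For independent copies of a centered vector in $\mathbb R^D$ with norm at most $\beta$, it bounds the $\mathcal W_2$ distance between their sum divided by $\sqrt n$ and the Gaussian with the same covariance by $5\sqrt D\,\beta(1+\log n)/\sqrt n$. With (2.3), this gives under $\Sigma_i$
$$\mathcal W_2\big(\widehat\mu,\;N(\mu(\Sigma_i),V(\Sigma_i)/n)\big)\le Cd^2n^{-1}\log n.$$

The same bound holds with $V$ in place of $V(\Sigma_1)$. Indeed, $\|\Sigma_1-\Sigma_0\|_2\le Cd|\varepsilon|$. A Gaussian pair with the joint covariance of the two vectors in (2.5) then shows that $N(0,V(\Sigma_1)/n)$ and $N(0,V/n)$ are within $Cd^2|\varepsilon|/\sqrt n$ in $\mathcal W_2$.

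Adding $n^{-7/8}\xi$ to two vectors makes their total variation distance at most $n^{7/8}$ times their $\mathcal W_2$ distance. So under $\Sigma_i$, the law of $\widehat\mu+n^{-7/8}\xi$ is within $Cd^2n^{-1/8}\log n$ of
$$Q_i=N\big(\mu(\Sigma_i),\;V/n+n^{-7/4}I\big).$$
This error and (4.5) sum to at most $Cn^{-1/40}(\log n)^{3/2}\le\delta$.

Extend $\varphi$ by zero to unattainable values of $T$ and compose it with the rounding. The resulting test $\bar\varphi$ satisfies $|\mathbb E_i\varphi-Q_i\bar\varphi|\le\delta$ for $i=0,1$. The squared Mahalanobis distance between $Q_0$ and $Q_1$ is at most $n\varepsilon^2$. Hence $(Q_1\bar\varphi)^2\le e^{n\varepsilon^2}Q_0\bar\varphi$ by Cauchy–Schwarz. □

### 4.2. Lower Bounds for Graph and Parameter Estimation

We now state the main result. Estimators may be randomized and may know $s$, $\Lambda$ and $\kappa$.

**Theorem 4.4.** *Suppose that $d_*=\min(d,n^{1/25})$ is large and $K\le\min(\sqrt d,n^{1/25})$. Let*
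$$\kappa=cK\sqrt{\frac{\log d_*}n}.$$

*(a) If $d\le n^{1/25}$, then for all functions $\widehat E$ and $\widehat\Omega$ of $\widehat S$,*
$$\inf_{\Sigma\in\mathcal C_\kappa}\mathbb P(\widehat E=E)\le3d_*^{-1/8},\qquad\inf_{\Sigma\in\mathcal C_\kappa}\mathbb P\big(\|\widehat\Omega-\Omega\|_{\max}<\kappa/2\big)\le3d_*^{-1/8}.$$

*(b) With no upper limit on $d$, there is a partition of the variables for which the same bounds hold over the block diagonal members of $\mathcal C_\kappa$, for all functions of the diagonal blocks of $\widehat S$.*

*(c) With no upper limit on $d$, the bounds in (a) hold, with $C/d$ added, for all functions of the thresholded matrix $\big(\widehat S_{jk}I(|\widehat S_{jk}|>C_1\omega)\big)_{jk}$.*

When $d$ is at most polynomial in $n$, the level $\kappa$ is of order $K\omega$ in all three parts.

*Proof.* An estimate within $\kappa/2$ of $\Omega$ yields $E$ by thresholding, so it suffices to treat $\widehat E$.

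Let $p$ be the largest integer at most $K$ with $p\equiv2\pmod4$, so that $p\ge K/3$. Take $B_0,B_1$ from Lemma 3.1 with $n\varepsilon^2=\frac14\log d_*$. Let $\Sigma_0$ be block diagonal, with $L=\lfloor d/p\rfloor\ge\sqrt d/2$ copies of $B_0$ and the remaining variables isolated. Let $\Sigma_\ell$ have $B_1$ as its $\ell$th block instead. Each block has size and trace at most $K$, so all these matrices belong to $\mathcal C_\kappa$.

Their edge sets $E_\ell$ are distinct. Hence some $\ell\ge1$ satisfies
$$\mathbb P_0(\widehat E=E_\ell)\le1/L\le2d_*^{-1/2}.$$

For (a), note that under $\Sigma_0$ the coordinates of $h$ indexed by pairs inside block $\ell$ are uncorrelated with all its other coordinates. For a pair with both ends outside the block, this follows from independence. For a pair with one end outside, it follows from (2.4), since $\psi$ of the outside variable is centered and independent of the block. So (3.1) holds for $\Sigma_0$ and $\Sigma_\ell$, with $w$ padded by zeros. As $\delta\le d_*^{-1/2}$, Theorem 4.3 gives
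$$\mathbb P_\ell(\widehat E=E_\ell)\le d_*^{-1/2}+\sqrt{3d_*^{1/4}d_*^{-1/2}}\le3d_*^{-1/8}.$$

For (b), the other diagonal blocks of $\widehat S$ are independent of block $\ell$ and have the same law under $\Sigma_0$ and $\Sigma_\ell$. Averaging over them turns $\{\widehat E=E_\ell\}$ into a test based on block $\ell$ alone. Theorem 4.3 in dimension $p$ gives the same bound.

For (c), on the event (2.2) the thresholded matrix vanishes outside the diagonal blocks. The estimator then agrees with a function of those blocks, and (b) applies. □

### 4.3. Matching Upper Bounds

**Theorem 4.5.** *Let $\Sigma\in\mathcal C$ and $n\ge s^5\log d$. With probability at least $1-C/d$,*
$$\|\widetilde\Omega(\widehat S)-\Omega\|_{\max}\le CK\omega,\qquad\|\widetilde\Omega(\widehat S^{\rm ns})-\Omega\|_{\max}\le C\omega.$$

*Proof.* Let $\Delta=\widehat\Theta-\Omega$. On the event (2.2), the columns of $\Omega$ are feasible, so $\|\widehat\theta_j\|_1\le\|\Omega e_j\|_1\le M$. Consequently
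$$\|\Sigma\Delta\|_{\max}\le2C_1M\omega,\qquad\|\Delta\|_{\max}\le Cs\omega,\qquad\|\Delta e_j\|_1\le2s\|\Delta\|_{\max}\le Cs^2\omega. \tag{4.6}$$
Expanding (3.3) gives, entrywise,
$$\widetilde\Omega(A)-\Omega=-\Delta^T\Sigma\Delta-\widehat\Theta^T(A-\Sigma)\widehat\Theta=-\Omega(A-\Sigma)\Omega+O(s^{5/2}\omega^2).$$
The remainder is $O(\omega)$. It remains to bound $\Omega(A-\Sigma)\Omega$.

*Normal scores.* Let $\Psi_{jk}(z)=z_jz_k-\Sigma_{jk}(z_j^2+z_k^2)/2$. By Proposition 3.4 of Zhao (2026), with probability at least $1-C/d$,
$$\Big\|\widehat S^{\rm ns}-\Sigma-\frac1n\sum_i\Psi(Z_i)\Big\|_{\max}\le C\,\frac{\log d+\log\log n}n.$$
Multiplied by $M^2$, this error is still $O(\omega)$. Moreover,
$$(\Omega\Psi(z)\Omega)_{jk}=(\Omega z)_j(\Omega z)_k-\Omega_{jk}(z_j^2+z_k^2)/2.$$
This variable is centered and has bounded subexponential norm, because $\|\Omega\|_2\le4$. Bernstein's inequality and a union bound give $C\omega$.

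*The SKEPTIC.* Let $u,v$ be columns of $\Omega$, and put $\Gamma_{jk}=g'(\mu_{jk})$ with $\mu_{jj}=1$. Hoeffding's inequality gives $\|\widehat\mu-\mu\|_\infty\le C\omega$ with probability at least $1-C/d$. On this event, a Taylor expansion shows that $u^T(\widehat S-\Sigma)v$ is within $Cs\omega^2$ of a centered U-statistic. Its kernel is $J$ for tau and $3J$ for rho, where
$$J=\sum_{j,k}u_jv_k\Gamma_{jk}\chi_j\chi_k'$$
and $\chi,\chi'$ are the sign vectors of Section 2.3. Each has the law of $\operatorname{sgn}(Z_1)$. The diagonal terms may be included because their symmetrized kernels are constant. Clearly $|J|\le Cs$.

Barber & Kolar (2018) prove that $\operatorname{sgn}(Z_1)$ is sub-Gaussian with variance proxy of the order of $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. In particular, $\|\langle a,\chi\rangle\|_{L^4}\le C\sqrt\Lambda\,\|a\|_2$ for every fixed $a$.

Now $\Gamma_{jk}$ equals $\frac\pi2(1-\Sigma_{jk}^2)^{1/2}$ or $\frac\pi3(1-\Sigma_{jk}^2/4)^{1/2}$. Thus $\Gamma=\sum_{r\ge0}c_r\Sigma^{\circ2r}$ with $\sum|c_r|\le\pi$. Each $\Sigma^{\circ2r}$ is the covariance of a Gaussian vector $\zeta_r$ with unit variances, so
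$$J=\sum_rc_r\,\mathbb E_{\zeta_r}\big[\langle u\circ\zeta_r,\chi\rangle\langle v\circ\zeta_r,\chi'\rangle\big].$$
The Minkowski and Cauchy–Schwarz inequalities give $\|J\|_{L^2}\le C\Lambda\|u\|_2\|v\|_2\le C\Lambda$. The kernel therefore has variance at most $CK^2$. Bernstein's inequality for U-statistics (Hoeffding, 1963) and a union bound give $C(K\omega+s\omega^2)\le CK\omega$. □

**Corollary 4.1.** *Let $d$ be large and $K^2\le d\le n^{1/25}$. Consider the smallest max-norm error attainable with probability $1/2$ uniformly over $\mathcal C$, and the infimum of those $\kappa$ for which $E$ can be recovered with probability $1/2$ uniformly over $\mathcal C_\kappa$. Both are of order $K\omega$ for functions of $\widehat S$. Both are of order $\omega$ for functions of the ranks, and for functions of $Z$.*

*Proof.* Theorems 4.4 and 4.5, with thresholding, give everything except the usual lower bound for functions of $Z$. For that, repeat the proof of Theorem 4.4 with $B_0=I_2$ and with $B_1$ of correlation $\omega/\sqrt8$. The likelihood ratio has second moment $(1-\omega^2/8)^{-n}\le d^{1/4}$, so Cauchy–Schwarz replaces Theorem 4.3. □

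**Remark 4.1.** When $\Lambda\ge s$, (4.6) shows that the SKEPTIC with plain CLIME already attains the rate $K\omega$. The transfer of existing error bounds in Theorem 4.3 of Liu et al. (2012) is then sharp. However, the transfer of minimax optimality in their Corollary 4.1 fails for the max norm on $\mathcal C$ as $K\to\infty$. In the range above, the Gaussian graphical lasso and CLIME with tuning parameter zero invert the sample correlation matrix and attain the rate $\omega$. No function of $\widehat S$ does.

### 4.4. The Restriction on the Dimension

Part (a) of Theorem 4.4 cannot be extended to all $d$, at least for Spearman's rho. With enough variables, the exact entries carry additional information.

**Proposition 4.1.** *If $\lambda_{\min}(\Sigma)\ge1/4$ and $d\ge Cn$, there is a function of Spearman's $\widehat S$ that equals $\widehat S^{\rm ns}$ with probability tending to one as $n\to\infty$, uniformly in $\Sigma$.*

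*Proof.* Call column $j$ *regular* if consecutive order statistics of $Y_{\cdot j}$ differ by at most 1. The largest spacing of a normal sample tends to zero in probability. So by Markov's inequality, at least half the columns are regular with probability tending to one. Condition on such a $Y$.

Let $r$ be the rank vector of a regular column, $\ell$ a prime, and $\theta\in\mathbb F_\ell^n$ nonconstant. We claim that $\theta^Tr$ takes no value with probability above $1-c$. By regularity there are rows $a,b$ with $\theta_a\ne\theta_b$ whose means differ by at most 1. The law of their two entries dominates $c$ times the law of two independent uniform points in a common unit interval.

Fix the other entries. Any three points in that interval give, two at a time, rank gaps of the form $1+n_1$, $1+n_2$ and $1+n_1+n_2$. These cannot all be divisible by $\ell$. So under the uniform law, $\ell\nmid r_a-r_b$ with probability at least $1/3$. On that event, exchanging the two entries preserves the law and changes $\theta^Tr$. This proves the claim.

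Let $\mathcal A=\{v\in\mathbb Z^n:\sum v_i=0\}$. Pair up the regular columns, take differences of their rank vectors, and split these independent vectors into two batches. By the claim, each vector avoids any fixed hyperplane of $\mathcal A/\ell\mathcal A$ with probability at least $c$. For $C$ large, each batch therefore spans $\mathcal A/\ell\mathcal A$ with probability at least $1-e^{-n}$.

Taking $\ell=2$, the first batch generates a subgroup of finite index, which is at most $n^{2n}$ by Hadamard's inequality. Apply the bound to the second batch for each of the at most $2n\log_2n$ primes dividing this index. With probability tending to one, the differences generate $\mathcal A$.

Any rank table with the same Spearman matrix has the same Gram matrix of centered columns. It is thus the image of the true table under a linear isometry of the span of $\mathcal A$. This isometry maps $\mathcal A$ into itself, so it permutes the roots $e_a-e_b$. The automorphisms of this root system are the coordinate permutations and their negatives, and neither changes $\widehat S^{\rm ns}$. We may therefore compute $\widehat S^{\rm ns}$ from any table consistent with $\widehat S$. □

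## 5. Conclusions

For large $d$ with $K^2\le d\le n^{1/25}$, reducing the data to a Spearman or Kendall matrix multiplies the minimax rate for graph and entrywise parameter estimation by a factor of order $K=\min(s,\Lambda)$. In this range the SKEPTIC is rate optimal exactly when the smaller of the sparsity and eigenvalue bounds stays bounded. Otherwise no second-stage algorithm repairs the loss, while normal scores avoid it.

We have not optimized the exponent $1/25$. For Spearman's rho, Proposition 4.1 shows that it cannot exceed 1. Our lower bounds treat the two matrices separately and do not cover estimators that use both at once.
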